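# Privacy Amplification by Reflection

Claude

*Autonomous unpublished manuscript*

**Abstract.** An iterative algorithm that adds Gaussian noise at every step and publishes only its last iterate gradually hides the data it used early on. Feldman, Mironov, Talwar and Thakurta proved this for contractive steps, and later work extended their method of shifts to other settings. We prove a stronger theorem, valid for steps with any modulus of continuity. It bounds the Gaussian differential privacy parameter of the last iterate, and hence every Rényi divergence, through the survival probability of a one-dimensional Markov chain. The bounds obtained from deterministic shifts are a limiting case. For every sequence of concave moduli our bound is attained.

We give two consequences for noisy gradient methods. Amplification by iteration holds for nondifferentiable convex losses without any smoothing, where shifts give no amplification. For full-batch descent on a bounded domain, the time-uniform Rényi privacy loss is of order $1/n^2$ in the number $n$ of records, whereas shifts give $1/n$.

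## 1 Introduction

Differential privacy limits what the output of a computation reveals about any one input record. For an iterative computation, the simplest accounting charges for every intermediate state, even if none of them is published.

*Amplification by iteration* [FMTT18] avoids this charge. Suppose two runs start at distance $r$, and each of $T$ steps applies a contractive (1-Lipschitz) map and adds $\mathcal N(0,\sigma^2I_d)$ noise. Then the Rényi divergence $\mathrm D_\alpha$ between the final states is at most $\alpha r^2/(2T\sigma^2)$. The proof pushes one run onto the other by a prescribed sequence of shifts and pays for each shift.

Such a proof pays for the entire distance between the runs. Yet the noise can close that distance for free. If the second run uses the mirror image of the first run's noise, their distance performs a random walk, and they merge when it reaches zero. This classical *reflection coupling* bounds the total variation distance by the probability of not merging. By itself that is a weak privacy guarantee, since it says nothing about what is revealed when the runs fail to merge.

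We show that the same probability also controls Gaussian differential privacy (GDP). Write $\mathrm G(X,X')\le m$ if $X$ and $X'$ are at least as hard to tell apart as $\mathcal N(0,1)$ and $\mathcal N(m,1)$, and let $\Phi$ be the standard normal distribution function.

**Theorem 1 (Informal).** *Let $X_T$ and $X_T'$ be obtained from $x_0$ and $x_0'$ by iterating*
$$x_t=\psi_t(x_{t-1})+Z_t,\qquad Z_t\sim\mathcal N(0,\sigma^2I_d),$$
*where $\|\psi_t(x)-\psi_t(y)\|\le\omega_t(\|x-y\|)$ for nondecreasing $\omega_t$ with $\omega_t(0)=0$. Start a particle at $\|x_0-x_0'\|$. At step $t$, apply $\omega_t$ to it and then run Brownian motion, absorbed at $0$, for time $4\sigma^2$. Let $p$ be the probability that it survives $T$ steps. Then*
$$\mathrm G(X_T,X_T')\le m:=2\Phi^{-1}\Big(\frac{1+p}2\Big),\qquad \mathrm D_\alpha(X_T\|X_T')\le\frac{\alpha m^2}2\quad\text{for all }\alpha\ge1 .$$
*If the $\omega_t$ are concave, some such maps have $\mathrm G(X_T,X_T')=m$.*

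For $\omega_t(r)=r$ we get $m=\|x_0-x_0'\|/(\sigma\sqrt T)$, the bound of [FMTT18]. The full statement, Theorem 13, lets the two runs use different maps. It also has a parameter $\theta\in(0,1]$ that sets how much of the noise is reflected. Theorem 1 is the case $\theta=1$, and the method of shifts is the limit $\theta\to0$.

The proof follows a test backward in time and measures its acceptance probability on the scale $\Phi^{-1}$. On this scale the heat equation has a nonlinear term. At an extremal pair of points that term is dominated by its one-dimensional counterpart, so a maximum principle reduces the problem to the line.

We describe two applications. In both, the losses are convex and $L$-Lipschitz, the step size is $\eta$, and the noise added to the gradient has scale $\sigma$.

**Nonsmooth losses.** Consider one pass of noisy stochastic gradient descent, and a record used $k$ steps from the end. For smooth losses its Rényi privacy loss is at most $2\alpha L^2/(\sigma^2k)$ [FMTT18]. Without smoothness, no choice of shifts improves on $2\alpha L^2/\sigma^2$. We prove the bound
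$$\frac{2\alpha L^2}{\sigma^2}\cdot\frac{(2k-1)^{\kappa}}{k},\qquad \kappa=\frac{L^2}{\sigma^2},$$
for the unmodified algorithm, at every step size and in every dimension. It decays whenever $\sigma>L$. It is within a factor $e$ of the smooth bound once $\sigma\ge L\sqrt{\ln 2k}$.

**Bounded domains.** Consider full-batch descent on $n$ smooth losses over a set of diameter $D$, and put $\lambda=LD/(n\eta\sigma^2)$. The Rényi privacy loss is $O(\alpha\lambda)$ for any number of steps, and this is optimal for $\lambda\gtrsim1$ [AT22, BSA24]. The bound gives strong privacy only when $\lambda$ is small, however. There we improve it to $O(\alpha\lambda^2)$, assuming $D\ge\eta\sigma$, and show that this dependence on $\lambda$ is optimal.

Our theorem is specific to Gaussian noise and the Euclidean norm, whereas [FMTT18] also treat other noise distributions and norms. We do not combine it with amplification by sampling. Exactness refers to the GDP parameter, not to each Rényi order separately.

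**Organization.** Section 2 fixes notation. Section 3 proves the main theorem and makes it explicit for almost contractive maps. Section 4 treats one pass of noisy SGD, and Section 5 treats many passes over a bounded domain. Two one-dimensional computations are in the appendices.

### 1.1 Related Work

The shift argument has been extended to strict contractions [BBGG19], bounded domains [AT22], trade-off functions [BSA24], Hölder gradients [CL24], and general moduli of continuity [BFG25, DA26]. The closest setting to ours is that of Bravo, Flores-Mella and Guzmán [BFG25]. For the modulus $\sqrt{r^2+h}$ and initial distance $D$, they find the optimal shifts and obtain
$$\mathrm D_\alpha\le\frac{\alpha}{2\sigma^2}\Big(\frac{D^2}T+h\sum_{t\le T}\frac1t\Big).$$
They identify the lack of amplification for nondifferentiable losses as a limit of the method. Table 1 compares these analyses with ours.

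| Setting (convex losses) | Shift-based analyses | This work |
|---|---|---|
| One pass, nonsmooth | $2\alpha\kappa$ | $2\alpha\kappa\,(2k-1)^\kappa/k$ |
| Full batch, smooth | $O(\alpha\lambda)$ [AT22, BSA24] | $O(\alpha\lambda^2)$ |
| Full batch, nonsmooth, $\kappa\le\frac12$ | does not vanish as $n\to\infty$ [BFG25] | $O\big(\alpha\lambda^2(D/\eta\sigma)^{2\kappa}\big)$ |

*Table 1: Bounds on $\mathrm D_\alpha$. The last two rows are uniform in the number of steps and assume $D\ge\max\{\eta\sigma,\eta L/n\}$.*

On bounded domains, one-step contraction coefficients give privacy without convexity [ADC20, AD23], on a time scale exponential in $(D/\eta\sigma)^2$. Applying shift bounds in blocks gives geometric mixing [AT23, BFG25, DA26]. For diffusions that are dissipative at large distances, exponentially decaying Rényi bounds were proved by combining reflection with shifts [LW25] and through log-Sobolev inequalities [Lu26]. These results do not identify the exact worst case.

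Our proof builds on several known ideas. Reflection coupling is due to Lindvall and Rogers [LR86]; see also [Ebe16]. At $\theta=1$, our one-dimensional chain is the sticky chain that Durmus et al. [DEEGM21] use to bound total variation and Wasserstein distances. We use the two-point maximum principle in the manner of Andrews and Clutterbuck [AC11]. That such arguments tolerate nonlinear gradient terms is known from [PP13, Con23]. The transform $\Phi^{-1}$ of the heat flow appears in Gaussian isoperimetry [BL96, BGL15] and, together with a maximum principle, in Borell's proof of Ehrhard's inequality [Bor03]. What is new, as far as we know, is Lemma 11 and its consequence that the reflection bound on total variation upgrades to GDP with no loss.

## 2 Preliminaries

All norms are Euclidean, and all maps are measurable.

### 2.1 Convex Loss Minimization

Let $\mathcal K\subseteq\mathbb R^d$ be closed and convex, with diameter $D\in(0,\infty]$ and projection $\Pi_{\mathcal K}$. A dataset is a sequence $S=(x_1,\dots,x_n)$, and each record $x$ defines a convex loss $f(\cdot,x)$ on $\mathcal K$. We write $\nabla f(w,x)$ for a fixed choice of subgradient and assume $\|\nabla f(w,x)\|\le L$ on $\mathcal K$.

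By the *smooth case* we mean that, in addition, each loss is a convex function on $\mathbb R^d$ whose gradient $\nabla f$ is $\beta$-Lipschitz, and the step size satisfies $\eta\le2/\beta$.

### 2.2 Probability Measures

For $m\ge0$, define $g_m:[0,1]\to[0,1]$ by $g_m(v)=\Phi(\Phi^{-1}(v)+m)$. This function is concave, because its derivative $\exp(-m\Phi^{-1}(v)-m^2/2)$ is nonincreasing.

**Definition 2 (Gaussian distance).** $\mathrm G(X,X')$ is the least $m\in[0,\infty)$ such that $\mathbb E\,u(X)\le g_m(\mathbb E\,u(X'))$ for all $[0,1]$-valued functions $u$. It is $\infty$ if there is no such $m$.

**Proposition 3 ([DRS22]).**

1. *$\mathrm G$ is symmetric, satisfies the triangle inequality, and does not increase under post-processing.*
2. *If $\mathrm G(\mu_i,\nu_i)\le m$ for all $i$, then mixtures of the $\mu_i$ and of the $\nu_i$ with the same mixing distribution are at distance at most $m$.*
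3. *$\mathrm{TV}\le2\Phi(\mathrm G/2)-1\le\mathrm G/\sqrt{2\pi}$, and $\mathrm D_\alpha\le\alpha\mathrm G^2/2$ for every $\alpha\ge1$.*

Here the triangle inequality is the identity $g_m\circ g_{m'}=g_{m+m'}$, and part 2 is Jensen's inequality.

Let $P_\tau u(x)=\mathbb E\,u(x+Z)$ with $Z\sim\mathcal N(0,\tau I_d)$. Let $B^r_v$ be the position at time $v$ of a standard one-dimensional Brownian motion started at $r\ge0$ and stopped when it hits $0$. A *profile* is a nondecreasing function $p:[0,\infty)\to[0,1]$. Put $Q_vp(r)=\mathbb E\,p(B_v^r)$. The reflection principle gives the following formula.

**Proposition 4.** *Let $p$ be a profile, let $\tilde p(z)=\operatorname{sgn}(z)\,(p(|z|)-p(0))$, and let $N\sim\mathcal N(0,1)$. Then*
$$Q_vp(r)=p(0)+\mathbb E\,\tilde p(r+\sqrt v\,N).$$
*In particular, $Q_vp$ is a profile with $Q_vp(0)=p(0)$. For $v>0$ it is smooth and satisfies $\partial_vQ_vp=\frac12\partial_r^2Q_vp$.*

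The *Rayleigh law* $\mathrm{Ray}(v)$ is the law on $(0,\infty)$ with tail $e^{-r^2/2v}$.

### 2.3 (Gaussian) Differential Privacy

**Definition 5 ([DRS22]).** An algorithm $\mathcal A$ is *$m$-GDP at index $i$* if $\mathrm G(\mathcal A(S),\mathcal A(S'))\le m$ whenever $S$ and $S'$ differ only in record $i$. It is *$m$-GDP* if this holds at every index.

By Proposition 3, $m$-GDP implies $(\alpha,\alpha m^2/2)$-Rényi differential privacy (RDP) for all $\alpha$ at once.

### 2.4 Noisy Iteration

**Definition 6 (Modulus).** A nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ is a *modulus* for a pair of maps $\psi,\psi':\mathbb R^d\to\mathbb R^d$ if
$$\|\psi(x)-\psi'(y)\|\le\omega(\|x-y\|)\qquad\text{for all }x,y.$$
A modulus for a single map $\psi$ is a modulus for $(\psi,\psi)$ with $\omega(0)=0$. It may jump at $0$.

For example, two contractions at uniform distance at most $s$ have modulus $r+s$. Gradient steps have the following known modulus.

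**Proposition 7.** *Let $\psi(v)=\Pi_{\mathcal K}v-\eta\nabla f(\Pi_{\mathcal K}v)$, where $f$ is a loss or an average of losses. Then*
$$\|\psi(v)-\psi(v')\|^2\le\min\{\|v-v'\|,D\}^2+4\eta^2L^2 .$$
*In the smooth case the last term can be dropped.*

*Proof.* The projections $w,w'$ of $v,v'$ satisfy $\|w-w'\|\le\min\{\|v-v'\|,D\}$. Expand the square and use $\langle\nabla f(w)-\nabla f(w'),w-w'\rangle\ge0$, as in [BFGT20]. In the smooth case a gradient step is contractive [FMTT18, Proposition 18]. ∎

**Definition 8 (Noisy iteration).** Given $x_0\in\mathbb R^d$, maps $\psi_t$ and scales $\sigma_t>0$, set $X_0=x_0$ and $X_t=\psi_t(X_{t-1})+Z_t$, with independent $Z_t\sim\mathcal N(0,\sigma_t^2I_d)$. We write $X_T=\mathrm{NI}_T(x_0,\{\psi_t\},\{\sigma_t\})$.

**Definition 9 (Distance chain).** Given moduli $\omega_t$, scales $\sigma_t$ and $\theta\in(0,1]$, the *distance chain* is the Markov chain on $[0,\infty)$ in which, given $R_{t-1}=r$, the state $R_t$ is distributed as $B^{\omega_t(r)}_{4\theta^2\sigma_t^2}$.

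Its survival probabilities $p_t(r)=\Pr[R_T>0\mid R_t=r]$ are profiles. They satisfy
$$p_T=\mathbf 1_{(0,\infty)},\qquad p_{t-1}=\big(Q_{4\theta^2\sigma_t^2}\,p_t\big)\circ\omega_t .\tag{1}$$

## 3 Reflected Descent

Fix a test of the final iterate. Its acceptance probability, as a function of the state at time $t$, gives one function for each of the two runs. We show that $p_t$ bounds the gap between these functions. We treat the noise step first, then the map step, and combine them in Section 3.3.

Throughout, $\theta\in(0,1]$ and
$$H(m)=2\Phi\Big(\frac m{2\theta}\Big)-1,\qquad\text{so that}\qquad H'>0,\quad H''(m)=-\frac{m}{4\theta^2}H'(m).$$

**Definition 10.** Let $u,u'$ be functions on $\mathbb R^d$ with values in a compact subinterval of $(0,1)$. A profile $p$ *controls* $(u,u')$ if
$$H\big(\Phi^{-1}(u(x))-\Phi^{-1}(u'(y))\big)\le p(\|x-y\|)\qquad\text{for all }x,y .$$

### 3.1 The Reflection Lemma

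**Lemma 11 (Reflection Lemma).** *If $p$ controls $(u,u')$, then $Q_{4\theta^2\sigma^2}\,p$ controls $(P_{\sigma^2}u,P_{\sigma^2}u')$.*

*Proof.* **Reduction to regular data.** Put $W_0=\Phi^{-1}(u)$ and $W_0'=\Phi^{-1}(u')$. These functions are bounded, and the hypothesis reads
$$W_0(x)-W_0'(y)\le H^{-1}(p(\|x-y\|)),\qquad H^{-1}(1)=\infty .$$
This inequality is preserved when $W_0$ and $W_0'$ are convolved with the same mollifier. As the mollifier shrinks, the mollified functions converge boundedly and almost everywhere. The corresponding $P_{\sigma^2}u$ and $P_{\sigma^2}u'$ therefore converge pointwise. So we may assume that $W_0$ and $W_0'$ are smooth with bounded gradients.

Next replace $p(r)$ by
$$\sup_{\|x-y\|\le r}\max\{0,\,H(W_0(x)-W_0'(y))\}.$$
This profile still controls $(u,u')$, is at most $p$, is Lipschitz, and is less than $1$. Since $Q_v$ preserves order, it suffices to prove the lemma for it.

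For $0\le\tau\le\sigma^2$, define
$$W(\tau,x)=\Phi^{-1}(P_\tau u(x)),\qquad W'(\tau,y)=\Phi^{-1}(P_\tau u'(y)),\qquad q(\tau,r)=Q_{4\theta^2\tau}\,p(r).$$
These functions are continuous, and smooth for $\tau>0$. The functions $W,W'$ and their spatial gradients are bounded. By the heat equation and Proposition 4,
$$\partial_\tau W=\tfrac12\Delta W-\tfrac12W\|\nabla W\|^2,\qquad \partial_\tau q=2\theta^2\,\partial_r^2q,\tag{2}$$
and $W'$ solves the same equation as $W$. Put $m=W(\tau,x)-W'(\tau,y)$ and $F=H(m)$. We must show that $F\le q(\tau,\|x-y\|)$.

**The diagonal.** Let $c=H^{-1}(p(0))\ge0$. Then $u\le g_c(u')$ pointwise. Since $g_c$ is concave, $P_\tau u\le g_c(P_\tau u')$. Hence
$$F(\tau,x,x)\le p(0)=q(\tau,0).\tag{3}$$

**Off the diagonal.** Suppose that $F>q$ somewhere. Write $\langle x\rangle=\sqrt{1+\|x\|^2}$, and consider
$$\Psi(\tau,x,y)=F(\tau,x,y)-q(\tau,\|x-y\|)-\varepsilon\tau-\delta(\langle x\rangle+\langle y\rangle).$$
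We can fix $\varepsilon>0$ so that $\sup\Psi>0$ for all sufficiently small $\delta>0$. Since $F$ and $q$ are bounded, the supremum is attained at some point $(\tau,x,y)$. There $\tau>0$ by hypothesis, and $x\ne y$ by (3). Also $m>0$, because $F>q\ge0$.

Let $\xi=(x-y)/\|x-y\|$ at this point, and let $C=I_d-2\theta^2\xi\xi^{\top}$. Define the constant-coefficient operator
$$\mathcal L=\tfrac12\Delta_x+\tfrac12\Delta_y+\sum_{i,j}C_{ij}\,\partial_{x_i}\partial_{y_j}.$$
The eigenvalues of $C$ lie in $[-1,1]$, so the matrix $\begin{pmatrix}I_d&C\\C&I_d\end{pmatrix}$ is positive semidefinite. At the maximum we thus have $\mathcal L\Psi\le0$ and $\partial_\tau\Psi\ge0$, which gives
$$(\partial_\tau-\mathcal L)\Psi\ge0.\tag{4}$$

We now evaluate the left side term by term. On functions of $x-y$, the operator $\mathcal L$ is $2\theta^2$ times the second derivative in direction $\xi$. By (2), the term $q(\tau,\|x-y\|)$ therefore contributes zero. Since $\Delta\langle x\rangle\le d$, the two penalty terms contribute at most $-\varepsilon+\delta d$.

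For the remaining term, put $a=\nabla W(\tau,x)$ and $b=\nabla W'(\tau,y)$. The chain rule gives
$$\mathcal LF=\tfrac12H'(m)(\Delta W-\Delta W')+\tfrac12H''(m)\big(\|a\|^2+\|b\|^2-2a^{\top}Cb\big).$$
Using (2) and the formula for $H''$, we get
$$(\partial_\tau-\mathcal L)F=H'(m)\Big[-\frac W2\|a\|^2+\frac{W'}2\|b\|^2+\frac m{8\theta^2}\|a-b\|^2+\frac m2\langle a,\xi\rangle\langle b,\xi\rangle\Big].\tag{5}$$

The first-order condition $(\nabla_x+\nabla_y)\Psi=0$ reads
$$H'(m)(a-b)=\delta\,(\nabla\langle x\rangle+\nabla\langle y\rangle).$$
Since $m$ is bounded, $H'(m)$ is bounded away from zero. Hence $\|a-b\|=O(\delta)$, with a constant independent of $\delta$. As $W,W',a,b$ are bounded, the bracket in (5) equals
$$-\frac m2\big(\|a\|^2-\langle a,\xi\rangle^2\big)+O(\delta).$$
Its first term is nonpositive because $m>0$. Altogether $(\partial_\tau-\mathcal L)\Psi\le-\varepsilon+O(\delta)$. For small $\delta$ this contradicts (4). ∎

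### 3.2 Maps with a Modulus

**Lemma 12.** *If $p$ controls $(u,u')$ and $\omega$ is a modulus for $(\psi,\psi')$, then $p\circ\omega$ controls $(u\circ\psi,\,u'\circ\psi')$.*

*Proof.* Apply Definition 10 at the points $\psi(x)$ and $\psi'(y)$. Since $p$ is nondecreasing, $p(\|\psi(x)-\psi'(y)\|)\le p(\omega(\|x-y\|))$. ∎

### 3.3 Privacy Amplification by Reflection

**Theorem 13.** *Let $X_T=\mathrm{NI}_T(x_0,\{\psi_t\},\{\sigma_t\})$ and $X_T'=\mathrm{NI}_T(x_0',\{\psi_t'\},\{\sigma_t\})$, and let $\omega_t$ be a modulus for $(\psi_t,\psi_t')$. For any $\theta\in(0,1]$, let $R_t$ be the distance chain started at $R_0=\|x_0-x_0'\|$. Then*
$$\mathrm G(X_T,X_T')\le2\theta\,\Phi^{-1}\Big(\frac{1+\Pr[R_T>0]}2\Big).$$

*Proof.* Let $u$ take values in a compact subinterval of $(0,1)$. Put $u_T=u_T'=u$, and define
$$u_{t-1}=(P_{\sigma_t^2}u_t)\circ\psi_t,\qquad u'_{t-1}=(P_{\sigma_t^2}u'_t)\circ\psi'_t .$$
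Then $u_0(x_0)=\mathbb E\,u(X_T)$ and $u_0'(x_0')=\mathbb E\,u(X_T')$.

We claim that $p_t$ controls $(u_t,u_t')$ for every $t$. For $t=T$ this holds because $H(0)=0$ and $H<1$. The step from $t$ to $t-1$ follows from Lemma 11, Lemma 12 and (1). At $t=0$ the claim gives
$$\Phi^{-1}(\mathbb E\,u(X_T))-\Phi^{-1}(\mathbb E\,u(X_T'))\le H^{-1}(\Pr[R_T>0]).$$
Every $[0,1]$-valued function is a uniform limit of such functions $u$, so the theorem follows. ∎

For concave moduli, the case $\theta=1$ is the exact worst case.

**Theorem 14.** *Let $\omega_1,\dots,\omega_T$ be concave and nondecreasing, with $\omega_t(0)=0$, and let $r\ge0$. In every dimension, and for all scales $\sigma_t$, there are maps $\psi_t=\psi_t'$ with moduli $\omega_t$ and starting points at distance $r$ for which Theorem 13 with $\theta=1$ is an equality. For these maps, $\mathrm{TV}(X_T,X_T')=\Pr[R_T>0]$.*

*Proof.* It suffices to treat $d=1$, since in higher dimension the maps can send the other coordinates to zero. Take $x_0=r/2$, $x_0'=-r/2$ and
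$$\psi_t(x)=\tfrac12\operatorname{sgn}(x)\,\omega_t(2|x|).$$
If $x\ge0\ge y$, concavity gives
$$\psi_t(x)-\psi_t(y)=\tfrac12\big(\omega_t(2x)+\omega_t(2|y|)\big)\le\omega_t(x-y).$$
If $x$ and $y$ have the same sign, subadditivity gives $|\psi_t(x)-\psi_t(y)|\le\frac12\omega_t(2|x-y|)\le\omega_t(|x-y|)$. So $\omega_t$ is a modulus for $\psi_t$.

We claim that $\mathbb E[\operatorname{sgn}X_T\mid X_t=x]=\tilde p_t(2x)$. This is clear for $t=T$. The function $z\mapsto\mathbb E\,\tilde p_t(z+2\sigma_tN)$ is odd, and it equals $Q_{4\sigma_t^2}\,p_t$ on $[0,\infty)$ because $p_t(0)=0$. By (1), its value at $z=2\psi_t(x)$ is $\tilde p_{t-1}(2x)$. This proves the claim by backward induction.

With $p=\Pr[R_T>0]$, we obtain $\Pr[X_T>0]=(1+p)/2$ and $\Pr[X_T'>0]=(1-p)/2$. Hence $\mathrm G\ge2\Phi^{-1}((1+p)/2)$ and $\mathrm{TV}\ge p$. Theorem 13 and Proposition 3 give the reverse inequalities. ∎

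For example, $\omega(r)=c\min\{r,D\}$ is concave. It is a modulus for a projection onto $\mathcal K$ followed by a $c$-Lipschitz map. For $c=1+\eta\beta$, the extremal map is a projected gradient step on a concave quadratic over an interval. This is the instance that [DA26] show to be worst for the mixing time up to a logarithmic factor.

At the other end of the range of $\theta$ we recover the method of shifts.

**Corollary 15.** *In the setting of Theorem 13, let $z_0,\dots,z_T\ge0$ with $z_0\ge\|x_0-x_0'\|$ and $z_T=0$. Put $a_t=\max\{0,\omega_t(z_{t-1})-z_t\}$. Then $\mathrm G(X_T,X_T')^2\le\sum_ta_t^2/\sigma_t^2$.*

*Proof.* Suppose that $R_{t-1}\le z_{t-1}$ and that the unstopped Brownian increment of step $t$ is at most $-a_t$. Then $R_t\le z_t$. So Theorem 13 gives
$$2\,\Phi\Big(-\frac{\mathrm G(X_T,X_T')}{2\theta}\Big)\ge\Pr[R_T=0]\ge\prod_{t}\Phi\Big(-\frac{a_t}{2\theta\sigma_t}\Big).$$
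Take logarithms and let $\theta\to0$, using $8\theta^2\ln\Phi(-a/2\theta)\to-a^2$ for $a\ge0$. ∎

With $\omega_t(r)=r+s_t$, this is the Gaussian case of [FMTT18, Theorem 22], in the stronger GDP form of [BSA24]. With general $\omega_t$ it gives the shift bounds of [BFG25, DA26]. Thus Theorem 13, optimized over $\theta$, is never worse than those bounds.

From now on $\theta=1$. The next form is convenient because it is linear in the perturbation.

**Corollary 16.** *Let $\omega_t$ be a modulus for the single map $\psi_t$. Let $\psi_t'$ be any map with $\sup_x\|\psi_t(x)-\psi_t'(x)\|\le s_t$, and let $x_0=x_0'$. Put $\Lambda_t=\mathbb E\,p_t(R)$ with $R\sim\mathrm{Ray}(4\sigma_t^2)$. Then*
$$\mathrm G(X_T,X_T')\le\sum_{t=1}^T\frac{s_t\Lambda_t}{\sigma_t}.$$

*Proof.* Let $K_t(z)$ be the law of $X_T$ when $X_t=z+Z_t$ and the later steps use $\psi_{t+1},\dots,\psi_T$. Apply Theorem 13 to steps $t,\dots,T$, with the identity as the first map:
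$$\mathrm G(K_t(z),K_t(z'))\le H^{-1}\big(Q_{4\sigma_t^2}\,p_t(\|z-z'\|)\big).$$
We have $Q_{4\sigma_t^2}\,p_t(0)=0$. Differentiating the Gaussian density in Proposition 4 gives
$$(Q_{4\sigma_t^2}\,p_t)'(0)=\frac{\mathbb E[N\,\tilde p_t(2\sigma_tN)]}{2\sigma_t}=\frac{\Lambda_t}{\sqrt{2\pi}\,\sigma_t}.$$
Also $H'(0)=1/\sqrt{2\pi}$. Cut the segment from $z$ to $z'$ into $j$ equal pieces, use the triangle inequality, and let $j\to\infty$. This yields
$$\mathrm G(K_t(z),K_t(z'))\le\Lambda_t\|z-z'\|/\sigma_t .$$

Let $X^{(t)}$ be the output of the iteration that uses the primed maps in steps $1,\dots,t$ and the unprimed maps afterward. The laws of $X^{(t-1)}$ and $X^{(t)}$ are mixtures of $K_t(\psi_t(x))$ and of $K_t(\psi_t'(x))$, with $x$ distributed as $X'_{t-1}$ in both. By Proposition 3 their distance is at most $s_t\Lambda_t/\sigma_t$. Summing over $t$ completes the proof. ∎

### 3.4 Almost Contractive Maps

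We now evaluate Corollary 16 for the modulus of Proposition 7.

**Theorem 17.** *Let $\sigma_t=\sigma$, $\kappa\ge0$ and $D\in(0,\infty]$. Suppose that $x_0=x_0'$, that $\sup_x\|\psi_t(x)-\psi_t'(x)\|\le s_t$, and that*
$$\|\psi_t(x)-\psi_t(y)\|^2\le\min\{\|x-y\|,D\}^2+4\kappa\sigma^2\qquad\text{for all }t,x,y.$$
*Then*
$$\mathrm G(X_T,X_T')\le\frac1\sigma\sum_{t=1}^Ts_t\,\rho_{T-t+1},$$
*where $\rho_1\ge\rho_2\ge\cdots$ depend only on $\kappa$ and $\ell=D/(2\sigma)$, and satisfy:*

1. *$\rho_k^2\le(2k-1)^\kappa/k$ for every $k$;*
2. *$\sum_k\rho_k\le\sqrt{\pi/2}\,(2\ell+\sqrt3)$ if $\kappa=0$;*
3. *$\sum_k\rho_k\le320\,(1+\ell)^{1+\kappa}$ if $\kappa\le\frac12$.*

*Proof.* Measure distances in units of $2\sigma$. The modulus becomes $\omega(y)=\sqrt{\min\{y,\ell\}^2+\kappa}$ for $y>0$, with $\omega(0)=0$. Corollary 16 gives the displayed bound with $\rho_k=\Pr[Y_k>0]$, where
$$Y_1\sim\mathrm{Ray}(1),\qquad Y_{k+1}\sim B_1^{\omega(Y_k)}\ \text{ given }Y_k.\tag{6}$$
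The state $0$ is absorbing, so $\rho_k$ is nonincreasing.

Write $Y\preceq(M,v)$ if $\Pr[Y>y]\le Me^{-y^2/2v}$ for all $y\ge0$. We claim that
$$Y\preceq(M,v)\quad\Longrightarrow\quad B_1^{\omega(Y)}\preceq\Big(Me^{\kappa/2v}\sqrt{\tfrac v{v+1}},\ v+1\Big).\tag{7}$$

First, $\omega(Y)\preceq(Me^{\kappa/2v},v)$. Indeed, for $y^2\ge\kappa$ we have $\Pr[\omega(Y)>y]\le\Pr[Y^2>y^2-\kappa]\le Me^{(\kappa-y^2)/2v}$. For $y^2<\kappa$ we have $\Pr[\omega(Y)>y]\le\Pr[Y>0]\le M\le Me^{(\kappa-y^2)/2v}$.

Second, $r\mapsto\Pr[B_1^r>y]$ is a continuous profile that vanishes at $0$. Integrating it against the tail bound gives
$$\Pr[B_1^{\omega(Y)}>y]\le Me^{\kappa/2v}\Pr[B_1^R>y],\qquad R\sim\mathrm{Ray}(v).$$
Let $\gamma_v$ be the density of $\mathcal N(0,v)$. The odd extension of the density of $R$ is $-\sqrt{2\pi v}\,\gamma_v'$. By the reflection principle, the density of $B_1^R$ on $(0,\infty)$ is its convolution with $\gamma_1$, namely $-\sqrt{2\pi v}\,\gamma_{v+1}'$. This is $\sqrt{v/(v+1)}$ times the density of $\mathrm{Ray}(v+1)$, which proves (7).

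Starting from $Y_1\preceq(1,1)$, we obtain
$$\rho_k\le\frac1{\sqrt k}\exp\Big(\frac\kappa2\sum_{j=1}^{k-1}\frac1j\Big).$$
Since $1/j\le\int_{j-1/2}^{j+1/2}dx/x$, the sum is at most $\ln(2k-1)$. This proves part 1. Parts 2 and 3 are proved in Appendix A. ∎

Part 1 loses $\kappa$ in the exponent of $k$. Appendix B shows that, for this class of maps, a loss of at least $\kappa/(2+\kappa)$ is unavoidable.

## 4 Privacy Guarantees for Noisy Stochastic Gradient Descent

We analyze the algorithm of [FMTT18] without its smoothness assumption.

> **Algorithm 1: Projected noisy stochastic gradient descent (PNSGD)**
>
> Input: $S=(x_1,\dots,x_n)$, starting point $w_0\in\mathcal K$, step size $\eta$, noise scale $\sigma$.
>
> For $t=1,\dots,n$: draw $Z_t\sim\mathcal N(0,\sigma^2I_d)$, set $v_t=w_{t-1}-\eta(\nabla f(w_{t-1},x_t)+Z_t)$, and set $w_t=\Pi_{\mathcal K}v_t$.
>
> Output: $w_n$.

**Theorem 18.** *Let the losses be convex with subgradients bounded by $L$, and let $\eta,\sigma>0$. For $t\in\{1,\dots,n\}$, put $k=n-t+1$ and $\kappa=L^2/\sigma^2$. Then PNSGD is $m$-GDP at index $t$, where*
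$$m=\frac{2L}\sigma\sqrt{\frac{(2k-1)^\kappa}k}.$$
*In particular, for every $\alpha\ge1$ it is $\big(\alpha,\frac{2\alpha L^2}{\sigma^2}\cdot\frac{(2k-1)^\kappa}k\big)$-RDP at index $t$.*

*Proof.* The sequence $v_0=w_0,v_1,\dots,v_n$ is a noisy iteration with noise scale $\eta\sigma$ and the maps of Proposition 7. Since $4\eta^2L^2=4\kappa(\eta\sigma)^2$, Theorem 17 applies. Changing record $t$ changes only the $t$-th map, and by at most $2\eta L$. Hence $\mathrm G(v_n,v_n')\le(2L/\sigma)\rho_k$. Now use part 1 of Theorem 17 and the fact that $w_n$ is a function of $v_n$. ∎

In the smooth case the same proof applies with $\kappa=0$, and it gives the constant of [FMTT18, Theorem 23].

No choice of shifts in Corollary 15 yields Theorem 18 from Proposition 7. At the first step $i\ge t$ with $z_i=0$, the shift must be at least $2\eta L$. That step alone costs the unamplified value $2L/\sigma$.

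## 5 Applications

We now let $D<\infty$ and consider algorithms that use each record many times. Define
$$m_*=\begin{cases}\dfrac{\sqrt{2\pi}\,L}{n\sigma}\Big(\dfrac D{\eta\sigma}+\sqrt3\Big)&\text{in the smooth case},\\[3mm]\dfrac{640\,L}{n\sigma}\Big(1+\dfrac D{2\eta\sigma}\Big)^{1+L^2/\sigma^2}&\text{otherwise, provided that }\sigma\ge\sqrt2\,L.\end{cases}$$
By Proposition 7 and parts 2 and 3 of Theorem 17, applied with noise scale $\eta\sigma$, both cases satisfy
$$\frac{2L}{n\sigma}\sum_k\rho_k\le m_* .\tag{8}$$

### 5.1 Full-Batch Descent on a Bounded Domain

Projected noisy gradient descent (PNGD) runs $T$ steps of Algorithm 1, with $\nabla f(w,x_t)$ replaced by $\frac1n\sum_i\nabla f(w,x_i)$, and outputs $w_T$.

**Theorem 19.** *In either of the two cases above, PNGD is $m_*$-GDP for every $T$.*

*Proof.* Changing one record changes each map by at most $2\eta L/n$. Apply Theorem 17 and (8). ∎

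Recall that $\lambda=LD/(n\eta\sigma^2)$. In the smooth case with $D\gg\eta\sigma$, we have $m_*\approx\sqrt{2\pi}\,\lambda$. The time-uniform GDP parameter proved in [BSA24] is at least $\sqrt{8\lambda}$. Ours is therefore smaller whenever theirs is below about $3$, and the ratio tends to zero with $\lambda$.

This does not conflict with the lower bound of [AT22]. That bound assumes that $D$ exceeds the noise accumulated over $Dn/(L\eta)$ steps, which means $\lambda\gtrsim1$. For smaller $\lambda$, Theorem 19 has the correct order in the smooth case.

**Proposition 20.** *Suppose that $D\ge6\eta\sigma$ and $\lambda\le8$. There are linear losses on an interval of length $D$, neighboring datasets, and a number of steps $T$ for which the outputs of PNGD satisfy $\mathrm{TV}\ge\lambda/64$. Consequently $\mathrm G\ge\lambda/26$, and $\mathrm D_\alpha=\Omega(\lambda^2)$ for all $\alpha\ge1$.*

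*Proof.* As in [AT22], we compare random walks on an interval. Take $\mathcal K=[-D/2,D/2]$, $w_0=0$ and $f(w,x)=-Lxw$. Let $S=(1,0,\dots,0)$ and $S'=(-1,0,\dots,0)$, and let $T=\lfloor D^2/(32\eta^2\sigma^2)\rfloor\ge1$. The two runs have drifts $\pm\eta L/n$ per step, and
$$\lambda D/64\le T\eta L/n\le\lambda D/32\le D/4 .$$

Drive both runs with the same noise. Projection onto an interval is monotone, so $w_T\ge w_T'$ always. By Kolmogorov's inequality, all partial sums of the noise $\eta Z_t$ stay in $[-D/4,D/4]$ with probability at least $1-16T\eta^2\sigma^2/D^2\ge\frac12$. On that event the projection never moves an iterate, so $w_T-w_T'=2T\eta L/n$. Therefore
$$D\cdot\mathrm{TV}(w_T,w_T')\ge\mathbb E\,w_T-\mathbb E\,w_T'\ge\lambda D/64 .$$
The last two claims follow from Proposition 3 and Pinsker's inequality. ∎

### 5.2 Multiple-Epoch SGD

The same estimate bounds the total cost of all passes before the last one.

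**Corollary 21.** *In either of the two cases above, run Algorithm 1 for any number of passes over $S$ in a fixed order, and output only the final iterate. With $k=n-t+1$, this is $m$-GDP at index $t$ for*
$$m=\frac{2L}\sigma\sqrt{\frac{(2k-1)^\kappa}k}+m_* ,$$
*where $\kappa=0$ in the smooth case and $\kappa=L^2/\sigma^2$ otherwise.*

*Proof.* Theorem 17 bounds the distance by $\frac{2L}\sigma\sum_{j\ge0}\rho_{k+jn}$. For $j\ge1$, monotonicity bounds $\rho_{k+jn}$ by the average of $\rho_i$ over $k+(j-1)n<i\le k+jn$. So the sum is at most $\rho_k+\frac1n\sum_i\rho_i$. Now use part 1 of Theorem 17 and (8). ∎

## A Survival Time on a Bounded Domain

We prove parts 2 and 3 of Theorem 17 for the chain (6). We may assume $\ell<\infty$.

**Part 2.** Here $\omega(y)=y\wedge\ell$. Let $V(y)=y(2\ell+\sqrt3-y)$, which is nonnegative on $[0,\ell]$. We first show that
$$\mathbb E\,V(Y\wedge\ell)\le\mathbb E\,V(Y)\tag{9}$$
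whenever $Y\sim\mathrm{Ray}(1)$ or $Y=B_1^y$ with $0\le y\le\ell$.

The case $y=0$ is trivial. Otherwise the density $\nu$ of $Y$ on $(0,\infty)$ is $ze^{-z^2/2}$ or $\gamma_1(z-y)(1-e^{-2yz})$. Accordingly, $-\nu'(z)/\nu(z)$ equals
$$z-\frac1z\qquad\text{or}\qquad z-y-\frac{2y}{e^{2yz}-1}\ \ge\ z-y-\frac1z .$$
In both cases $-\nu'(\ell+x)\ge(x-1/x)\,\nu(\ell+x)$ for $x>0$.

Put $I_j=\int_0^\infty x^j\nu(\ell+x)\,dx$. Integration by parts gives
$$2I_1=-\int_0^\infty x^2\nu'(\ell+x)\,dx\ge I_3-I_1 .$$
By Cauchy–Schwarz, $I_2^2\le I_1I_3\le3I_1^2$. Since $V(\ell+x)-V(\ell)=\sqrt3\,x-x^2$, the right side of (9) exceeds the left by $\sqrt3\,I_1-I_2\ge0$. This proves (9).

Let $\tau_0$ be the time at which the Brownian motion hits $0$. Optional stopping gives
$$\mathbb E\,V(B_1^y)=V(y)-\mathbb E[\tau_0\wedge1]\le V(y)-\Pr[B_1^y>0].$$
Together with (9), this yields $\rho_{k+1}\le\mathbb E\,V(Y_k\wedge\ell)-\mathbb E\,V(Y_{k+1}\wedge\ell)$. Summing over $k$, and using (9) once more,
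$$\sum_{k\ge2}\rho_k\le\mathbb E\,V(Y_1\wedge\ell)\le\mathbb E\,V(Y_1)=\sqrt{\pi/2}\,(2\ell+\sqrt3)-2 .$$
Adding $\rho_1=1$ proves part 2. ∎

**Part 3.** Let $j=\lceil\ell^2\rceil$ and $J=255j$. The future of the chain depends on $Y_k$ only through $Y_k\wedge\ell$. Every random variable $Y$ with values in $[0,\ell]$ satisfies $Y\preceq(\sqrt e,j)$. By (7), the probability of surviving $J$ further steps from any state is at most
$$\sqrt e\,\sqrt{\frac j{j+J}}\,\exp\Big(\frac\kappa2\sum_{i=j}^{j+J-1}\frac1i\Big)\le\frac{\sqrt e}{16}\cdot512^{1/4}<\frac12 .$$
Here we used $\kappa\le\frac12$ and bounded the sum by $\ln\frac{j+J-1/2}{j-1/2}\le\ln512$.

Hence $\rho_{k+J}\le\rho_k/2$. By part 1,
$$\sum_k\rho_k\le2\sum_{k\le J}\rho_k\le2^{5/4}\sum_{k\le J}k^{-(1-\kappa)/2}\le5\,J^{(1+\kappa)/2}.$$
Finally, $J\le256(1+\ell)^2$ and $5\cdot16^{3/2}=320$. ∎

## B The Loss in the Exponent Is Necessary

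**Proposition 22.** *For every $\kappa,\sigma>0$ there are maps $\psi_t:\mathbb R\to\mathbb R$ with $|\psi_t(x)-\psi_t(y)|^2\le|x-y|^2+4\kappa\sigma^2$ such that the noisy iterations with scale $\sigma$ started at $\pm\sigma$ satisfy, for all $T\ge1$,*
$$\mathrm{TV}(X_T,X_T')\ge\Big(1+\frac{(1+\kappa)^2}\kappa\,T\Big)^{-1/(2+\kappa)}.$$

*Proof.* Rescale so that $2\sigma=1$ and $R_0=1$. We choose the moduli recursively. Let $q_t=\Pr[R_t>0]$ and $M_t=\mathbb E\,R_t$. Set $\omega_{t+1}(0)=0$ and
$$\omega_{t+1}(r)=\frac{M_tr+\kappa q_t}{\sqrt{M_t^2+\kappa q_t^2}}\qquad(r>0).$$
This modulus is concave, and it is at most $\sqrt{r^2+\kappa}$ by Cauchy–Schwarz. The construction in Theorem 14 gives maps with these moduli and $\mathrm{TV}(X_T,X_T')=q_T$.

Stopped Brownian motion preserves the mean, so
$$M_{t+1}^2=M_t^2+\kappa q_t^2 .\tag{10}$$
Step $t+1$ raises the second moment by at most $(1+\kappa)q_t$. Thus $\mathbb E\,R_t^2\le U_t:=1+(1+\kappa)\sum_{i<t}q_i$, and Cauchy–Schwarz gives
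$$q_t\ge M_t^2/U_t .\tag{11}$$

Put $x=q_t/U_t$. By (10), (11) and Bernoulli's inequality,
$$\frac{M_{t+1}^2}{M_t^2}\ge1+\kappa x\ge\big(1+(1+\kappa)x\big)^{\kappa/(1+\kappa)}=\Big(\frac{U_{t+1}}{U_t}\Big)^{\kappa/(1+\kappa)}.$$
So $M_T^2\ge U_T^{\kappa/(1+\kappa)}$, and (11) gives $q_T^{1+\kappa}\ge1/U_T$.

On the other hand, let $A=1+T(1+\kappa)^2/\kappa$. By Cauchy–Schwarz and (10),
$$U_T^2\le A\Big(1+\kappa\sum_{i<T}q_i^2\Big)=A\,M_T^2 .$$
So (11) also gives $q_T\ge U_T/A$. Multiplying the two lower bounds yields $q_T^{2+\kappa}\ge1/A$. ∎

Replacing the first map in the two runs by the constants $\psi_1(\pm\sigma)$ puts this example in the setting of Theorem 17. The best exponent of decay for $\mathrm G^2$ in that setting, with $D=\infty$, therefore lies between $1-\kappa$ and $1-\kappa/(2+\kappa)$. We do not know its exact value, or whether the loss also occurs for maps that are subgradient steps of convex losses.
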